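\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Microergodicity of Gaussian processes on Hilbert spaces\\ via independent antipodal increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the microergodicity theorem of Bachoc, Suvorikova, Ginsbourger, Loubes and Spokoiny. The theorem states that, on a ball of an infinite dimensional Hilbert space, two radial covariance functions yield orthogonal Gaussian measures whenever their difference is not constant. We observe that the increments of the process across mutually orthogonal diameters of a sphere are independent and identically distributed. The theorem then follows from one covariance identity and the strong law of large numbers, with no additional assumption. The same identity gives an explicit testing bound in finite dimension, and extends the theorem to all infinite dimensional normed spaces.
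\end{abstract}

\section{Introduction}

The covariance function of a Gaussian process model is usually chosen in a parametric family, and its parameter often has to be learned from a single realisation on a bounded domain. Consistent estimation is then possible only if distinct parameters yield orthogonal laws for the process. A parameter with this property is called microergodic. We refer to \citet{stein} for a general account.

In Euclidean spaces, microergodicity depends on both the family and the dimension. For the Mat\'ern family with known smoothness, the pair formed by the variance and the range is not microergodic in dimension at most three \citep{zhang}. It is microergodic in dimension at least five \citep{anderes}, and also in dimension four, by the recent work of \citet{pillai}.

Infinite dimensional input spaces arise when the inputs are functions, as in \citet{reding}, or probability distributions. \citet{bsgls} embed distributions into a Hilbert space by optimal transport, and their main theorem (Theorem~3 there) shows that the case-by-case analysis disappears in infinite dimension. On a ball, the parameter of a radial family is microergodic provided that no two members of the family differ by a constant. Their proof, the only earlier one that we know of, evaluates the process at pairs of antipodal points on orthogonal axes. It represents these dependent observations by means of a common latent variable, and then studies an empirical covariance matrix along subsequences.

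In this paper we keep their observation points, and we subtract the two values in each pair before doing anything else. The resulting increments form an i.i.d.\ sequence, because each end of a diameter is equidistant from the two ends of any orthogonal diameter. No dependence is left to analyse, and the mean of the squared increments separates the two laws.

Identifying a Gaussian law from squared increments is a classical idea, see \citet{levy}, \citet{baxter} and, for microergodicity, \citet{anderes}. Up to a factor of two, our statistic is the empirical variogram of geostatistics \citep{matheron}. Almost sure limits of averages over a growing number of dimensions were obtained by \citet{berman} for isotropic Gaussian processes on the Hilbert sphere. None of the results of these works is needed below.

Section~\ref{s:main} contains the setting, the theorem with its complete proof, and a comparison with the earlier argument. Section~\ref{s:further} gives two by-products, on which Section~\ref{s:main} does not depend. We conclude in Section~\ref{s:conclusion}, and the by-products are proved in the appendix.

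\section{Microergodicity on infinite dimensional Hilbert spaces}\label{s:main}

\subsection{Background}\label{s:background}

Let $H$ be a real Hilbert space with norm $\|\cdot\|$. Fix $h_0\in H$ and $0<L<\infty$, and set
\[
\mathcal{B}=\{h\in H;\ \|h-h_0\|\le L\}.
\]
On the space $\R^{\mathcal{B}}$ of all real functions on $\mathcal{B}$, we write $Y(h)$ for the evaluation at $h$, and $\mathcal{F}$ for the sigma algebra generated by these evaluations.

We are given functions $F_\theta:[0,\infty)\to\R$, indexed by $\theta\in\Theta\subset\R^q$, such that each $F_\theta(\|\cdot-\cdot\|)$ is a covariance function on $\mathcal{B}$. No regularity is required of them. We denote by $\PP_\theta$ the probability measure on $(\R^{\mathcal{B}},\mathcal{F})$ under which $Y$ is a centred Gaussian process with
\[
\EE_\theta[Y(h)Y(h')]=F_\theta(\|h-h'\|),\qquad h,h'\in\mathcal{B}.
\]
The parameter $\theta$ is \emph{microergodic} if, whenever $\theta_1\ne\theta_2$, some event $A\in\mathcal{F}$ satisfies $\PP_{\theta_1}(A)=1$ and $\PP_{\theta_2}(A)=0$.

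We use two textbook facts. Uncorrelated jointly Gaussian variables are independent. The empirical means of an integrable i.i.d.\ sequence converge almost surely to its expectation, which is the strong law of large numbers.

\subsection{Microergodicity by antipodal increments}

\begin{theorem}[\citealp{bsgls}, Theorem~3]\label{th:main}
Let $H$ be infinite dimensional. Suppose that, for all distinct $\theta_1,\theta_2\in\Theta$, the function $F_{\theta_1}-F_{\theta_2}$ is not constant on $[0,2L]$. Then $\theta$ is microergodic.
\end{theorem}

\begin{proof}
Let $\theta_1\neq\theta_2$. By assumption, $F_{\theta_1}-F_{\theta_2}$ takes different values at $0$ and at $2r$ for some $r\in(0,L]$. Thus $v_\theta=2F_\theta(0)-2F_\theta(2r)$ satisfies $v_{\theta_1}\ne v_{\theta_2}$. Take an orthonormal sequence $(e_i)_{i\ge1}$ in $H$ and set
\begin{equation}\label{eq:increments}
D_i=Y(h_0+re_i)-Y(h_0-re_i).
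\end{equation}
Under $\PP_\theta$, these variables are centred and jointly Gaussian, and expanding the product gives
\begin{equation}\label{eq:cov}
\EE_\theta[D_iD_j]=2F_\theta(r\|e_i-e_j\|)-2F_\theta(r\|e_i+e_j\|).
\end{equation}
This equals $v_\theta$ if $i=j$. It vanishes if $i\ne j$, since then $\|e_i-e_j\|=\|e_i+e_j\|$. Hence the $D_i$ are i.i.d.\ with law $\mathcal{N}(0,v_\theta)$, possibly degenerate, and the strong law of large numbers gives
\begin{equation}\label{eq:lln}
V_n:=\frac1n\sum_{i=1}^nD_i^2\longrightarrow v_\theta\qquad\PP_\theta\text{-a.s.}
\end{equation}
The event $A=\{V_n\to v_{\theta_1}\}$ belongs to $\mathcal{F}$, as each $V_n$ is measurable. By \eqref{eq:lln}, $\PP_{\theta_1}(A)=1$ and $\PP_{\theta_2}(A)=0$.
\end{proof}

\begin{remark}
Adding a constant to $F_\theta$ does not change the law of the increments, which explains the form of the assumption. It would not be enough to ask that the $F_\theta$ be distinct on $[0,2L]$. Indeed, if $F_\theta\equiv\theta$ for $\theta>0$, then $\PP_\theta$ is the law of a constant function whose value is $\mathcal{N}(0,\theta)$, and all these laws are equivalent.
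\end{remark}

\subsection{Comparison with the earlier proof}

The points $h_0\pm re_i$, and the plan of recovering $F_\theta(0)-F_\theta(2r)$ from them by averaging, are due to \citet{bsgls}. Their argument has four steps.
\begin{enumerate}
\item The $2n\times2n$ covariance matrix of the observations is computed. It is split into a matrix with all entries equal to $F_\theta(\sqrt2r)$ and a block diagonal matrix with a repeated $2\times2$ block $B$.
\item The observations are represented in law as a common Gaussian variable added to $n$ independent Gaussian pairs. This relies on both matrices in the splitting being positive semidefinite.
\item The common variable is removed by empirical centring, and the empirical covariance matrix of the pairs is shown to converge to $B$ in probability.
\item Two nested subsequences, one for each parameter, give almost sure limits and hence a separating event.
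\end{enumerate}
Here the scalar identity \eqref{eq:cov} replaces the first three steps, and the fourth is not needed because \eqref{eq:lln} holds along the whole sequence. The saving comes from the fact that only one number, $v_\theta=(1,-1)B(1,-1)^\top$, has to be recovered. All the dependence between the pairs is carried by the sums $Y(h_0+re_i)+Y(h_0-re_i)$, which we never consider. The independence of the $D_i$ could be deduced from step 2, but \eqref{eq:cov} gives it without any decomposition.

\section{Further properties of antipodal increments}\label{s:further}

\subsection{A testing bound in finite dimension}

The law of $(D_1,\dots,D_n)$ is known exactly as soon as $H$ contains $n$ orthonormal vectors. In particular, $V_n$ is an unbiased estimator of $v_\theta$ with variance $2v_\theta^2/n$. The next proposition shows that, when $v_{\theta_1}\neq v_{\theta_2}$, the two parameters can be told apart with an error that is exponentially small in the dimension.

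\begin{proposition}\label{p:finite}
Let $H$ have dimension at least $n\geq 1$, let $r\in(0,L]$ and let $\theta_1,\theta_2\in\Theta$. Set $v_k=2F_{\theta_k}(0)-2F_{\theta_k}(2r)$ for $k=1,2$, and assume that $v_1\ne v_2$. Then there is an event $A_n$, depending on $2n$ values of $Y$, such that
\[
\PP_{\theta_1}(A_n^c)+\PP_{\theta_2}(A_n)\le\left(\frac{2\sqrt{v_1v_2}}{v_1+v_2}\right)^{n/2}.
\]
\end{proposition}

\subsection{Extension to normed spaces}

The splitting in step 1 above uses that all distances between points of different pairs are the same. The proof of Theorem~\ref{th:main} needs less, namely unit vectors such that
\begin{equation}\label{eq:isosceles}
\|e_i-e_j\|=\|e_i+e_j\|\qquad\text{for } i\ne j,
\end{equation}
where the common value may depend on $i$ and $j$. This is the isosceles orthogonality of \citet{james}, and it does not require an inner product.

\begin{proposition}\label{p:normed}
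With the definitions of Section~\ref{s:background}, Theorem~\ref{th:main} remains true when $H$ is any infinite dimensional real normed space.
\end{proposition}

For instance, $\sigma^2\exp(-\alpha\|x-y\|_1)$ is a covariance function on the sequence space $\ell^1$, being a pointwise limit of products of one dimensional exponential covariances. By Proposition~\ref{p:normed}, its parameter $(\sigma^2,\alpha)\in(0,\infty)^2$ is microergodic on every ball.

\section{Conclusion and Future Directions}\label{s:conclusion}

We have shown that microergodicity in infinite dimension reduces to identifying the variance of an i.i.d.\ Gaussian sample. Every distance up to the diameter of the ball supplies such a sample, within a single realisation of the process.

As in its original statement, Theorem~\ref{th:main} concerns a process observed on a full ball. For distribution inputs, the process is observed only on a set of optimal transport maps, which need not contain the points in \eqref{eq:increments}. It would be interesting to determine which sets of distributions contain enough nearly orthogonal diameters for the same conclusion to hold.

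\appendix
\section{Proofs}

\paragraph{Proof of Proposition~\ref{p:finite}}
\begin{proof}
Define $D=(D_1,\dots,D_n)$ by \eqref{eq:increments}, with $e_1,\dots,e_n$ orthonormal. By \eqref{eq:cov}, $D$ has law $\mathcal{N}(0,v_kI_n)$ under $\PP_{\theta_k}$. If $v_1=0$, take $A_n=\{D=0\}$, and if $v_2=0$, take $A_n=\{D\ne0\}$. In these two cases both error probabilities vanish.

Otherwise, let $p_k$ be the density of $\mathcal{N}(0,v_kI_n)$ and let $A_n=\{p_1(D)\ge p_2(D)\}$. Then
\[
\PP_{\theta_1}(A_n^c)+\PP_{\theta_2}(A_n)=\int_{\R^n}\min(p_1,p_2)\le\int_{\R^n}\sqrt{p_1p_2}.
\]
The last integral, the Hellinger affinity, is the $n$-th power of
\[
\frac{1}{\sqrt{2\pi}\,(v_1v_2)^{1/4}}\int_\R\exp\left(-\frac{v_1+v_2}{4v_1v_2}\,x^2\right)dx=\left(\frac{2\sqrt{v_1v_2}}{v_1+v_2}\right)^{1/2}.\qedhere
\]
\end{proof}

\paragraph{Proof of Proposition~\ref{p:normed}}
We use the Borsuk--Ulam theorem \citep{borsuk}: every continuous odd map from the Euclidean unit sphere $S^n\subset\R^{n+1}$ to $\R^n$ has a zero. Applying it to find orthogonal vectors in a normed space is a classical device, familiar from the lemma of Krein, Krasnosel'skii and Milman.

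\begin{proof}
It is enough to construct unit vectors $(e_i)_{i\ge1}$ satisfying \eqref{eq:isosceles}, since the proof of Theorem~\ref{th:main} uses no other property of the sequence. Start from any unit vector $e_1$, and suppose that $e_1,\dots,e_n$ have been chosen. As $H$ is infinite dimensional, there is an injective linear map $J:\R^{n+1}\to H$. For $x\in S^n$, set $u(x)=Jx/\|Jx\|$ and
\[
g(x)=\bigl(\|u(x)-e_i\|-\|u(x)+e_i\|\bigr)_{1\le i\le n}\in\R^n.
\]
The map $g$ is continuous, and it is odd because $u(-x)=-u(x)$. Hence it vanishes at some $x^*\in S^n$, and $e_{n+1}=u(x^*)$ continues the sequence.
\end{proof}

\end{document}
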